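# Convergence Radii of Damped Nesterov-Todd Steps with a Barrier-Free Kernel Function for Semi-Definite Optimization

Claude

*Autonomous unpublished manuscript*

*The kernel function $\frac12(t-1)^2$ has no barrier term. We study damped centering steps, of size at most one, along its Nesterov-Todd direction, for a fixed barrier parameter and a strictly feasible start. We ask how large the initial proximity $\sigma=\|E-V\|_F$ may be if convergence is to hold on every semi-definite problem. For exact line search the answer is exactly $\sqrt2$. For steps that go a fixed fraction $\gamma$ of the way to the boundary, it lies between $(2-\gamma)/\gamma$ and $\sqrt2\,(2-\gamma)/\gamma$. Thus every fixed fraction fails on some problem, although each step decreases $\sigma$. A line search that lets the slope of $\sigma^2$ rise by at most $\kappa$ converges from every strictly feasible pair if $\kappa<2$, and can fail if $\kappa>2$. We deduce a polynomial feasible large-update algorithm based on this kernel function.*

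**Keywords:** *Semi-definite optimization, Interior-point algorithm, Nesterov-Todd direction, Kernel function, Step size, Jamming.*

## 1. Introduction

Throughout, $S^n$ is the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\mathrm{Tr}(AB)$ and norm $\|\cdot\|_F$. We write $E$ for an identity matrix, $\oplus$ for a block diagonal sum, and $\pm H\preceq N$ for $-N\preceq H\preceq N$.

Given linearly independent $A_1,\dots,A_m\in S^n$, the semi-definite optimization (SDO) problem and its dual are

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

We suppress $y$ and put $\mathcal L=\{Y\in S^n: A_i\bullet Y=0 \text{ for all } i\}$. A feasible pair $(X,S)$ is *strictly feasible* if $X,S\succ0$. When such a pair exists, each $\mu>0$ determines exactly one feasible pair with $XS=\mu E$, the $\mu$-center.

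For $X,S\succ0$, the Nesterov-Todd (NT) scaling matrix [10] is the unique $P=P(X,S)\succ0$ with $PSP=X$. It depends analytically on $(X,S)$. With $D=P^{1/2}$, put

$$V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD,\qquad \sigma=\sigma(X,S;\mu)=\|E-V\|_F .$$

The kernel function $\psi(t)=\frac12(t-1)^2$ induces the search direction

$$\Delta X\in\mathcal L,\qquad \Delta S\in\mathcal L^\perp,\qquad \Delta X+P\Delta SP=\sqrt\mu\,P-X.\tag{1}$$

This system is nonsingular for every $P\succ0$. The scaled directions $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$ satisfy

$$D_X+D_S=E-V,\qquad D_X\bullet D_S=0.\tag{2}$$

Liu and Sun [8] used this kernel function in the feasibility step of an infeasible interior-point method (IPM). Kheirfam [7] used it for centering as well. He proved that the full step is strictly feasible if $\sigma<2\sqrt2-2$ and contracts $\sigma$ if $\sigma\le\frac12$. Twice the direction (1) is Darvay's direction [3], whose full step Wang and Bai [13] analyzed for SDO when $\sigma<1$.

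It is remarked in [7] that $\psi$ stays finite at zero. This does no harm while $\sigma<1$, because $\lambda_{\min}(V)\ge1-\sigma$. For larger $\sigma$, a decrease of $\sigma$ no longer keeps the iterates away from the boundary of the cone. We ask whether the step size rule can take over the task of the missing barrier, and up to which value of $\sigma$.

Let $\alpha_{\max}\le\infty$ be the supremum of the strictly feasible step sizes, and let

$$f(\alpha)=\sigma(X+\alpha\Delta X,S+\alpha\Delta S;\mu)^2,\qquad 0\le\alpha<\alpha_{\max}.$$

We consider two rules, with parameters $0<\kappa\le\infty$ and $0<\gamma<1$.

- **Slope rule** $(S_\kappa)$: take the largest $\alpha\le1$ with $\alpha<\alpha_{\max}$, $f'(\alpha)\le0$ and $f'(\alpha)\le f'(0)+\kappa$.
- **Ratio rule** $(R_\gamma)$: take $\alpha=\min\{1,\gamma\alpha_{\max}\}$.

The function $f$ is convex, so $(S_\infty)$ is exact line search. The iteration keeps $\mu$ fixed and stops if $\sigma=0$. The *radius* of a rule is the supremum of those $\tau$ for which the following holds: on every problem, for every $\mu$ and from every strictly feasible pair with $\sigma\le\tau$, all steps exist and the iterates converge to the $\mu$-center.

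We prove that exact line search has radius $\sqrt2$, and that the radius of $(S_\kappa)$ drops from infinity to $\sqrt2$ as $\kappa$ passes $2$. We determine the radius of $(R_\gamma)$ within a factor $\sqrt2$ for every $\gamma$, and show that it tends to $1$ as $\gamma\to1$.

The analyses known to us avoid this question. Large-update kernel methods rely on an infinite barrier [5, 11], or on a finite one that is raised with $n$ until the relevant level sets miss the boundary [1]. Darvay and Takács [4] impose a wide neighborhood, and Permenter [12] obtains global convergence by moving along geodesics. On the negative side, Muramatsu and Vanderbei [9] showed that three primal-dual affine scaling methods can fail for SDO. These methods have no centering term, and the NT direction succeeds on their example. The zigzag in our first example is of the kind that Wolfe [14] found for steepest descent on a nonsmooth convex function.

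Section 2 analyzes a damped step and proves the convergence results. Section 3 gives the large-update algorithm. Section 4 constructs the counterexamples and states the main theorem, and Section 5 concludes.

## 2. Analysis of the Damped NT Step

Fix a strictly feasible pair with $\sigma>0$, and let $0<\alpha<\alpha_{\max}$. The scaled new iterates are $X_\alpha=V+\alpha D_X=M+H$ and $S_\alpha=V+\alpha D_S=M-H$, where by (2)

$$M=V+\frac\alpha2(E-V),\qquad H=\frac\alpha2(D_X-D_S),\qquad \|H\|_F=\frac{\alpha\sigma}2.\tag{3}$$

Put $W=P(X_\alpha,S_\alpha)$ and

$$V_\alpha=W^{-1/2}X_\alpha W^{-1/2}=W^{1/2}S_\alpha W^{1/2}.$$

Since $V_\alpha^2$ is similar to $X_\alpha S_\alpha$, the matrix $V_\alpha$ has the same eigenvalues as the matrix $V$ of the new iterate. In particular, $f(\alpha)=\|E-V_\alpha\|_F^2$.

### 2.1. Some Basic Results

Let $\Gamma=\frac12(W^{1/2}+W^{-1/2})$ and $\Sigma=\frac12(W^{1/2}-W^{-1/2})$. Then $W^{\pm1/2}=\Gamma\pm\Sigma$, and so

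$$\Gamma^2-\Sigma^2=E,\qquad M=\Gamma V_\alpha\Gamma+\Sigma V_\alpha\Sigma.\tag{4}$$

In an orthonormal basis with $W=\mathrm{diag}(e^{\omega_i})$, we have

$$M_{ij}=(V_\alpha)_{ij}\cosh\frac{\omega_i+\omega_j}2,\qquad H_{ij}=(V_\alpha)_{ij}\sinh\frac{\omega_i+\omega_j}2.\tag{5}$$

We need a known variational formula for the quantum fidelity.

**Lemma 1.** (Theorem 2(i) in [2]) *For $X,S\succ0$,*

$$2\,\mathrm{Tr}\,(X^{1/2}SX^{1/2})^{1/2}=\min_{Q\succ0}\,(X\bullet Q^{-1}+S\bullet Q),$$

*and the minimum is attained at $Q=P(X,S)$.*

**Lemma 2.** *The function $f$ is convex, $f'(0)=-\sigma^2$, and the rise in slope $g(\alpha):=f'(\alpha)-f'(0)$ satisfies*

$$g(\alpha)=D_X\bullet(E-W^{-1})+D_S\bullet(E-W)=\frac4\alpha\,(V+V_\alpha)\bullet\Sigma^2.\tag{6}$$

**Proof.** We have $f(\alpha)=n+X_\alpha\bullet S_\alpha-2\,\mathrm{Tr}\,V_\alpha$. The middle term is affine in $\alpha$ by (2). By Lemma 1, $2\,\mathrm{Tr}\,V_\alpha$ is a minimum of affine functions of $\alpha$, attained at $W$. Hence $f$ is convex and

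$$f'(\alpha)=V\bullet(E-V)-D_X\bullet W^{-1}-D_S\bullet W.$$

As $W=E$ at $\alpha=0$, this gives $f'(0)=-\sigma^2$ and the first equality in (6). Substituting $\alpha D_X=W^{1/2}V_\alpha W^{1/2}-V$ and $\alpha D_S=W^{-1/2}V_\alpha W^{-1/2}-V$ gives

$$\alpha g(\alpha)=(V+V_\alpha)\bullet(W+W^{-1}-2E),$$

which is the second equality. □

The next lemma shows that no strictly feasible step of size at most two increases $\sigma$.

**Lemma 3.** *(i) If $\alpha\le2$ and $\alpha<\alpha_{\max}$, then $f(\alpha)\le\sigma^2$.*

*(ii) Let $0<v\le\min\{1,\lambda_{\min}(V)\}$ and $0<\alpha\le v/\max\{1,\sigma\}$. Then $\alpha<\alpha_{\max}$, $g(\alpha)\le\alpha\sigma^2/v$ and $f(\alpha)\le(1-\alpha/2)\sigma^2$.*

**Proof.** (i) Since $\cosh t-1\le|\sinh t|$, (5) gives $\|M-V_\alpha\|_F\le\|H\|_F$. By (3),

$$\|E-V_\alpha\|_F\le\|E-M\|_F+\|H\|_F=\Big(1-\frac\alpha2\Big)\sigma+\frac\alpha2\sigma=\sigma.$$

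(ii) Here $M\succeq vE$ and $\|H\|_F\le v/2$, so $M\pm H\succ0$. In the basis of (5), $|\tanh\omega_i|=|H_{ii}|/M_{ii}\le\frac12$. Therefore

$$4\Sigma_{ii}^2=2(\cosh\omega_i-1)\le\sinh^2\omega_i\le\frac43\,\frac{H_{ii}^2}{M_{ii}^2}.$$

Also $V_{ii}\le2M_{ii}$ and $(V_\alpha)_{ii}\le M_{ii}$. By (6),

$$\alpha g(\alpha)\le4\sum_i\frac{H_{ii}^2}{M_{ii}}\le\frac{\alpha^2\sigma^2}v.$$

Integration gives $f(\alpha)\le\big(1-\alpha+\frac{\alpha^2}{2v}\big)\sigma^2$, and $\alpha\le v$ completes the proof. □

### 2.2. The Smallest Eigenvalue after a Step

The following two lemmas replace the barrier, one for each rule.

**Lemma 4.** *Let $0<v\le\lambda_{\min}(V)$, $\alpha\le1$ and $\alpha<\alpha_{\max}$. Then*

$$\lambda_{\min}(V_\alpha)\ge\min\Big\{v,\ v+\frac\alpha4\big(2-2v-g(\alpha)\big)\Big\}.$$

**Proof.** Suppose that $v^+:=\lambda_{\min}(V_\alpha)<v$. Choose a unit vector $x$ such that $\Gamma x$ is an eigenvector of $V_\alpha$ for $v^+$. By (3) and (4),

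$$v+\frac\alpha2(1-v)\le x^TMx=v^++x^T\Sigma\,(v^+E+V_\alpha)\,\Sigma x.$$

Since $v^+E\preceq V$, the last term is at most $\mathrm{Tr}\,\Sigma(V+V_\alpha)\Sigma$, which equals $\alpha g(\alpha)/4$ by (6). □

From now on, put $\rho=\rho(\gamma)=(2-\gamma)/\gamma$.

**Lemma 5.** *Let $0<v\le\lambda_{\min}(V)$, $\sigma\le(1-v)\rho$ and $\alpha\le\min\{1,\gamma\alpha_{\max}\}$. Then $\lambda_{\min}(V_\alpha)\ge v$.*

**Proof.** Put

$$\beta=\frac\alpha2(1-v),\qquad K=\Big(1-\frac\alpha2\Big)(V-vE)\succeq0,\qquad t=\sqrt{\frac\beta{2v+\beta}}\in(0,1).$$

Then $M=K+(v+\beta)E$ and $v=\beta(1-t^2)/(2t^2)$. Since $\alpha\le\gamma\alpha_{\max}$, we have $M\pm H\succeq(1-\gamma)V\succeq(1-\gamma)(K+vE)$. Together with (3), this yields

$$\pm H\preceq\gamma K+(\gamma v+\beta)E,\qquad \pm H\preceq\rho\beta E.\tag{7}$$

We claim that

$$\pm H\preceq N:=tK+\frac\beta tE=t(M+vE).\tag{8}$$

If $t\ge\gamma$, the first bound in (7) suffices, because

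$$\gamma v+\beta\le tv+\beta=\frac{\beta(1+2t-t^2)}{2t}\le\frac\beta t.$$

If $t<\gamma$, average the two bounds with weights $t/\gamma$ and $1-t/\gamma$. The coefficient of $K$ becomes $t$. Using $1/\gamma=(1+\rho)/2$, the coefficient of $E$ becomes

$$\beta\Big(\frac1{2t}+\rho-\frac{t\rho^2}2\Big)=\frac\beta t-\frac{\beta(1-t\rho)^2}{2t}\le\frac\beta t.$$

This proves (8).

Applying (8) to the vectors $t^{1/2}x\pm t^{-1/2}y$ gives $2x^THy\le t\,x^TNx+t^{-1}y^TNy$ for all $x,y$. For a unit vector $z$, take $x=\Gamma z$ and $y=\Sigma z$, so that $\|x\|^2-\|y\|^2=1$. Then

$$\begin{aligned}z^TV_\alpha z&=\tfrac12(x-y)^TX_\alpha(x-y)+\tfrac12(x+y)^TS_\alpha(x+y)\\&=x^TMx+y^TMy-2x^THy\\&\ge x^T\big((1-t^2)K+vE\big)x-v\|y\|^2\ \ge\ v.\qquad\square\end{aligned}$$

### 2.3. Convergence of the Centering Steps

**Lemma 6.** *Let $0<v\le\min\{1,\lambda_{\min}(V)\}$.*

*(i) If $\min\{\kappa,\sigma^2\}\le2$, then the step of $(S_\kappa)$ exists and decreases $\sigma^2$ by at least $\frac v2\min\{1,\kappa\}\min\{1,\sigma^2\}$.*

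*(ii) The step of $(R_\gamma)$ decreases $\sigma^2$ by at least $\frac v4\gamma(1-\gamma)\min\{\sigma,\sigma^2\}$.*

**Proof.** (i) The conditions on $f'$ in $(S_\kappa)$ say that $g(\alpha)\le\min\{\kappa,\sigma^2\}$. By convexity the admissible step sizes form an interval, on which Lemma 4 gives $\lambda_{\min}(V_\alpha)\ge v/2$. If $\alpha_{\max}$ is finite, then $\det V_\alpha^2=\det X_\alpha\det S_\alpha\to0$ as $\alpha\to\alpha_{\max}$. So the interval stays away from $\alpha_{\max}$ and has a largest element $\alpha$.

By Lemma 3(ii), the interval contains $\alpha_0=v\min\{1,\kappa\}/\max\{1,\sigma^2\}$. Hence $f(\alpha)\le f(\alpha_0)\le(1-\alpha_0/2)\sigma^2$.

(ii) Put $\alpha_0=\gamma v/\max\{1,\sigma\}$ and $\bar\alpha=\min\{2,\alpha_{\max}\}$. The step satisfies $\alpha_0\le\alpha\le\max\{\gamma,\frac12\}\bar\alpha$. By Lemmas 2 and 3, $\sigma^2-f$ is concave and nonnegative on $[0,\bar\alpha)$. Therefore

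$$\sigma^2-f(\alpha)\ge\Big(1-\frac\alpha{\bar\alpha}\Big)\big(\sigma^2-f(\alpha_0)\big)\ge\frac{1-\gamma}2\cdot\frac{\alpha_0\sigma^2}2.\qquad\square$$

**Theorem 7.** *Let the starting pair be strictly feasible, with proximity $\sigma_0$. All steps exist and the iterates converge to the $\mu$-center in each of the following cases:*

*(i) the rule is $(S_\kappa)$ with $\kappa<2$;*

*(ii) the rule is exact line search and $\sigma_0\le\sqrt2$;*

*(iii) the rule is $(R_\gamma)$ and $\sigma_0\le(2-\gamma)/\gamma$.*

**Proof.** Let $V^k$ and $\sigma_k$ belong to the $k$th iterate. In case (i), Lemma 4 preserves the bound $\lambda_{\min}(V^k)\ge\min\{\lambda_{\min}(V^0),1-\kappa/2\}$.

In case (ii), Lemma 6 gives $\sigma_1<\sqrt2$. From then on the rule coincides with $(S_\kappa)$ for $\kappa=\sigma_1^2$, so case (i) applies.

In case (iii), Lemma 6 gives $\sigma_k\le\sigma_1<\rho$ for $k\ge1$. Lemma 5 then preserves the bound $\lambda_{\min}(V^k)\ge\min\{\lambda_{\min}(V^1),1-\sigma_1/\rho\}$.

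Thus Lemma 6 always applies with a fixed $v>0$, and $\sigma_k\to0$. The iterates are bounded, because $X^k\bullet S^0+X^0\bullet S^k=X^k\bullet S^k+X^0\bullet S^0$. At an accumulation point all eigenvalues of $XS$ equal $\mu$, so this point is the $\mu$-center. □

## 3. A Large-Update IPM

### 3.1. Description of the Algorithm

The algorithm below allows any update parameter $\theta$. Its step size rules involve neither a barrier function nor a neighborhood constraint.

**Algorithm 1: A barrier-free large-update IPM.**

> **Input:** $\theta\in(0,1)$; $\mu^0>0$; accuracy $\varepsilon\in(0,n\mu^0)$; a strictly feasible pair with $\sigma(X,S;\mu^0)\le\frac12$.
>
> $\mu:=\mu^0$;
>
> **while** $X\bullet S>\varepsilon$ **do**
>
> &emsp; $\mu:=(1-\theta)\mu$;
>
> &emsp; **while** $\sigma:=\sigma(X,S;\mu)>\frac12$ **do**
>
> &emsp;&emsp; solve (1);
>
> &emsp;&emsp; choose $\alpha$ by $(S_1)$, or by $(R_\gamma)$ with $\gamma=1/(1+\sigma)$;
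>
> &emsp;&emsp; $(X,S):=(X,S)+\alpha(\Delta X,\Delta S)$.

### 3.2. Complexity Analysis

**Theorem 8.** *Algorithm 1 returns a strictly feasible pair with $X\bullet S\le\varepsilon$ after at most*

$$\frac{36(1+2\theta\sqrt n)^2}{1-\theta}\left\lceil\frac1\theta\log\frac{9n\mu^0}{4\varepsilon}\right\rceil$$

*centering steps.*

**Proof.** Before an update, $\sigma\le\frac12$, so $X\bullet S\le\frac94n\mu$. The second factor therefore bounds the number of updates. An update divides $V$ by $\sqrt{1-\theta}$, after which

$$\lambda_{\min}(V)\ge\frac12,\qquad\sigma\le\frac{\frac12+\theta\sqrt n}{\sqrt{1-\theta}}.$$

The centering steps preserve $\lambda_{\min}(V)\ge\frac12$. For $(S_1)$ this is Lemma 4, and for the ratio rule it is Lemma 5 with $\rho=1+2\sigma$. While $\sigma>\frac12$, Lemma 6 shows that the two rules decrease $\sigma^2$ by at least $1/16$ and $1/144$, respectively. This gives the first factor. □

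For fixed $\theta$ the bound is $O(n\log(n\mu^0/\varepsilon))$. This matches the classical bound for the logarithmic kernel function, although steeper kernel functions have better bounds [5, 11].

## 4. Failure of Longer Steps

In this section $\mu=1$. Any positive definite pair $(X^0,S^0)$ is strictly feasible for the data $b_i=A_i\bullet X^0$ and $C=S^0$, so we specify only the matrices $A_i$. We say that a rule *jams* if all its steps exist and the iterates converge to a pair of singular matrices.

### 4.1. The Step near a Singular Pair

Fix $0<r<n$ and a positive definite $\bar V\in S^{n-r}$, and put $\bar X=0\oplus\bar V$. Partition matrices accordingly, and let $[X]=X_{11}-X_{12}X_{22}^{-1}X_{21}$ be the Schur complement. We describe a pair near $(\bar X,\bar X)$ by parameters $(\eta,\zeta,F,G)$, where $\eta$ is a scalar and

$$[X]=\eta F,\qquad[S]=\eta G,\qquad\zeta=(X_{12},\,S_{12},\,X_{22}-\bar V,\,S_{22}-\bar V).$$

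For a step of size $\alpha=\eta\beta$, put $F^\beta=[X+\alpha\Delta X]/\eta$ and $G^\beta=[S+\alpha\Delta S]/\eta$.

**Lemma 9.** *Let $F,G\succ0$. The matrices $P,\Delta X,\Delta S,F^\beta,G^\beta$, defined for $\eta>0$, extend analytically in $(\eta,\zeta,F,G,\beta)$ to a neighborhood of each point with $(\eta,\zeta)=0$. At such a point $P=P(F,G)\oplus E$, the direction solves (1) with $X=\bar X$, and*

$$F^\beta=F+\beta\Delta X_{11},\qquad G^\beta=G+\beta\Delta S_{11}.$$

**Proof.** We look for $T=\begin{bmatrix}E&T_{12}\\T_{21}&E\end{bmatrix}$ such that $\tilde X=T^{-1}XT^{-T}$ and $\tilde S=T^TST$ are block diagonal. At $X=S=\bar X$ and $T=E$, the derivative of $(\tilde X_{12},\tilde S_{12})$ with respect to $T$ is the invertible map

$$(T_{12},T_{21})\mapsto(-T_{12}\bar V,\ T_{21}^T\bar V).$$

The implicit function theorem gives an analytic solution $T$, and $T=E$ when $\zeta=0$.

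If $\eta=0$, then $X$ and $S$ have rank $n-r$, so $\tilde X_{11}=\tilde S_{11}=0$. Hence $\tilde X_{11}=\eta\tilde F$ and $\tilde S_{11}=\eta\tilde G$ with analytic $\tilde F,\tilde G$, and these equal $F,G$ when $\zeta=0$. From $PSP=X$ we get

$$P=T\big(P(\tilde F,\tilde G)\oplus P(\tilde X_{22},\tilde S_{22})\big)T^T.$$

This is analytic and positive definite, so the solution of (1) is analytic too. Finally, $[X+\eta\beta\Delta X]$ is analytic and vanishes for $\eta=0$. For $\zeta=0$ it equals $\eta(F+\beta\Delta X_{11})+O(\eta^2)$. The same argument applies to $S$. □

For small $\eta>0$, small $\zeta$ and bounded $\beta$, the new pair is positive definite exactly when $F^\beta,G^\beta\succ0$.

If $r=1$, we normalize $F=w$ and $G=1/w$, so that $(\eta,\zeta,w)$ are coordinates. We write $x=x(w)$ and $s=s(w)$ for $\Delta X_{11}$ and $\Delta S_{11}$ at $(\eta,\zeta)=0$.

**Lemma 10.** *Let $r=1$ and let $I\subset(0,\infty)$ be compact and nonempty. Suppose that the step size of a rule satisfies $\alpha/\eta\to\beta(w)$ uniformly on $I$ as $(\eta,\zeta)\to0$, with $\beta$ continuous. Suppose also that, for each $w\in I$,*

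$$w+\beta x=\ell w^+,\qquad\frac1w+\beta s=\frac\ell{w^+},\tag{9}$$

*with $0<\ell<1$ and $w^+$ in the interior of $I$. Then the rule jams from every pair with $w\in I$ and with $\eta>0$ and $\zeta$ sufficiently small.*

**Proof.** By Lemma 9 and compactness, there are $\eta_0>0$, $c>0$ and $\bar\ell<1$ with the following property. If $w\in I$, $0<\eta\le\eta_0$ and $\|\zeta\|\le\eta_0$, then the next iterate is positive definite, its coordinate $w$ lies in $I$, and

$$\eta^+\le\bar\ell\eta,\qquad\|\zeta^+-\zeta\|\le c\eta.$$

If initially also $\|\zeta\|+c\eta/(1-\bar\ell)\le\eta_0$, these conditions persist. Then $\zeta$ converges and $[X],[S]\to0$. □

### 4.2. Exact Line Search

**Example 1.** Let $n=3$, $r=1$ and $\bar X=\mathrm{diag}(0,1+U,1)$, with $U>0$. For $\delta>0$ and $\nu=\sqrt{1+\delta^2}$, take

$$A_1=\begin{bmatrix}\delta&-\nu/\sqrt2&0\\-\nu/\sqrt2&1&0\\0&0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0&0\\0&-\delta&0\\0&0&-\nu\end{bmatrix}.$$

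Subscripts now denote scalar entries. The conditions $\Delta X\in\mathcal L$ and $\Delta S\in\mathcal L^\perp$ give

$$\begin{aligned}\sqrt2\,\nu\Delta X_{12}&=\delta x+\Delta X_{22},&\nu\Delta X_{33}&=x-\delta\Delta X_{22},\\-\sqrt2\,\nu\Delta S_{12}&=\delta s+\Delta S_{22},&-\nu\Delta S_{33}&=s-\delta\Delta S_{22}.\end{aligned}$$

With $P=\mathrm{diag}(w,1,1)$, the last equation of (1) gives $x+w^2s=w$ and

$$\Delta X_{12}+w\Delta S_{12}=0,\qquad\Delta X_{22}+\Delta S_{22}=-U,\qquad\Delta X_{33}+\Delta S_{33}=0.$$

The last of these means $\delta(\Delta X_{22}-\Delta S_{22})=x-s$. Eliminating $\Delta X_{22}$ and $\Delta S_{22}$, we obtain

$$\frac xw+ws=1,\qquad(1+w)(x-s)+2\delta^2(x-ws)=\delta U(1-w).\tag{10}$$

This system is invariant under $(w,x,s)\mapsto(1/w,s,x)$. We therefore take $I=I_0\cup I_0^{-1}$ for a suitable interval $I_0$, and verify the hypotheses of Lemma 10 on $I_0$ only.

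**Theorem 11.** *(i) For every $\tau>\sqrt2$, there are $U,\delta$ such that exact line search jams in Example 1 from a nonempty open set of pairs with $\sigma<\tau$.*

*(ii) For every $\tau>1$, the same holds for $(R_\gamma)$ whenever $\gamma$ is sufficiently close to $1$.*

**Proof.** As $(\eta,\zeta)\to0$, we have $\sigma^2\to1+U^2$. Choose $U$ with $1+U^2<\tau^2$, and with $U>1$ in case (i).

(i) The map $t\mapsto(U-t)/U^2$ is a contraction with fixed point $U/(1+U^2)$. So it maps some closed interval $I_1\subset(0,U)$ into its interior. Take $I_0=\delta I_1$. For $w=\delta t$ with $t\in I_1$, (10) gives, uniformly as $\delta\to0$,

$$x=\delta t+O(\delta^2)>0,\qquad s=-\delta(U-t)+O(\delta^2)<0.\tag{11}$$

Let $P_\alpha=DWD$ be the scaling matrix of the new iterate. By (6),

$$f'(\alpha)=-\sigma^2+\Delta X\bullet(P^{-1}-P_\alpha^{-1})+\Delta S\bullet(P-P_\alpha).$$

Apply Lemma 9 to both iterates and use (10). As $(\eta,\zeta)\to0$, we get, locally uniformly for $0\le\beta<1/(w|s|)$,

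$$f'(\eta\beta)\to-U^2-\frac x{w_\beta}-w_\beta s,\qquad w_\beta=\sqrt{\frac{w+\beta x}{1/w+\beta s}}.$$

Since $x>0>s$, this limit increases strictly from $-1-U^2$ to $+\infty$. As $f'$ is monotone, the exact line search step satisfies $\alpha/\eta\to\beta(w)$ uniformly, where $\beta(w)$ is the zero of the limit. Thus (9) holds with $\ell>0$ and

$$\frac x{w^+}+w^+s=-U^2.\tag{12}$$

Write $1/w^+=\delta t^+$. Then (12) reads $\delta x(t^+)^2+U^2t^+=-s/\delta$, and (11) gives $t^+=(U-t)/U^2+O(\delta)$. For a small fixed $\delta$, the point $w^+$ is therefore interior to $I_0^{-1}$.

It remains to show that $\ell<1$. Put $c=w/w^++w^+/w>2$. Combining (9) with the first equation of (10) gives $\ell c=2+\beta$. Combining it with (12) gives $2\ell=c-\beta U^2$. Hence

$$1-\ell=\frac{(c-2)(U^2-1)}{cU^2+2}>0,$$

and Lemma 10 applies.

(ii) Take $\delta=1$. As $w\to0$, (10) gives $x=w+O(w^2)$ and $s=-U+O(w)$. Put $\gamma'=1-\gamma$ and $I_0=[\gamma'^{1/2},\gamma'^{1/5}]$. For small $\gamma'$ we have $x>0>s$ on $I_0$, so Lemma 9 gives $\beta(w)=\gamma/(w|s|)$. By (9),

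$$(w^+)^2=\frac{w^2+\gamma x/|s|}{\gamma'}=\Theta\Big(\frac w{\gamma'}\Big),\qquad\ell^2=\gamma'\Big(1+\frac{\gamma x}{w^2|s|}\Big)=\Theta\Big(\frac{\gamma'}w\Big).$$

So $\ell\to0$ as $\gamma'\to0$, and $1/w^+$ lies between constant multiples of $\gamma'^{2/5}$ and $\gamma'^{1/4}$. For small $\gamma'$ this is interior to $I_0$, and Lemma 10 applies. □

### 4.3. An Arbitrary Fraction to the Boundary

To treat every $\gamma$, we let two eigenvalues of $V$ tend to zero while the corresponding block of $P$ rotates.

**Example 2.** Fix $\gamma\in(0,1)$, an integer $q\ge3$ and a number $\beta_0$ with $0<\beta_0<\gamma^2/(1-\gamma)$. Put

$$\varphi=\frac{2\pi}q,\qquad\ell=\sqrt{(1-\gamma)(1+\gamma+\beta_0)}<1,\qquad\chi=|\ell e^{i\varphi}-1|\ge1-\ell.$$

Define $\omega,h,u>0$ by

$$\begin{gathered}2\ell(1-\cos\varphi)\sinh^2\omega=\beta_0+2(1-\ell),\qquad\beta_0^2h^2=\chi^2(1+\cosh\omega),\\\beta_0^2u^2=\chi^2(1+\cosh\omega)^2-(1-\ell)^2\cosh^2\omega.\end{gathered}\tag{13}$$

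Let

$$W_k=\cosh\omega\,E+\sinh\omega\begin{bmatrix}\cos k\varphi&\sin k\varphi\\\sin k\varphi&-\cos k\varphi\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

The power $W_k^p$ is obtained by replacing $\omega$ with $p\omega$, and $JW_k^pJ^T=W_k^{-p}$. By (13), the matrix $\ell W_k^{-1}W_{k+1}$ has trace $2+\beta_0$ and determinant $\ell^2$. Its eigenvalues are therefore $1-\gamma$ and $1+\gamma+\beta_0$, and the Cayley-Hamilton theorem gives

$$\ell W_{k+1}+\ell W_kW_{k+1}^{-1}W_k=(2+\beta_0)W_k.\tag{14}$$

Let $\mathcal B\subset S^6$ be the 12-dimensional space of block diagonal matrices with blocks of orders $4,1,1$. With $\hat J=J\oplus(-J)\oplus1\oplus1$, the map $Y\mapsto Y^*:=\hat JY\hat J^T$ is an orthogonal involution of $\mathcal B$. Its fixed space has dimension $6$, so the symmetric bilinear form $Y_1\bullet Y_2^*$ has signature $(6,6)$. Define

$$Y_k=\begin{bmatrix}(\ell W_{k+1}-W_k)/\beta_0&hW_k^{1/2}\\hW_k^{1/2}&-uE\end{bmatrix}\oplus0\oplus0.$$

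Then

$$Y_k^*=\begin{bmatrix}(\ell W_{k+1}^{-1}-W_k^{-1})/\beta_0&-hW_k^{-1/2}\\-hW_k^{-1/2}&-uE\end{bmatrix}\oplus0\oplus0.$$

With $c_{jk}=\cos((j-k)\varphi)$, we find

$$Y_j\bullet Y_k^*=\frac2{\beta_0^2}\Big((1-\ell)^2\cosh^2\omega-c_{jk}\chi^2\sinh^2\omega\Big)-4h^2\Big(\cosh^2\frac\omega2-c_{jk}\sinh^2\frac\omega2\Big)+2u^2.$$

The choice of $h$ in (13) cancels the coefficient of $c_{jk}$, and the choice of $u$ cancels the rest. So the $Y_k$ span a totally isotropic subspace. Extend it to a totally isotropic subspace $\mathcal L_0\subset\mathcal B$ of dimension $6$, and let $A_1,\dots,A_6$ be a basis of $\mathcal L_0^*$. Then $\mathcal L\cap\mathcal B=\mathcal L_0$. Finally, take $r=2$ and

$$\bar X=\mathrm{diag}(0,\,0,\,1+2u,\,1+2u,\,1,\,1).$$

**Theorem 12.** *For every $\gamma\in(0,1)$ and every $\tau>\sqrt2\,(2-\gamma)/\gamma$, there are $q$ and $\beta_0$ such that $(R_\gamma)$ jams in Example 2 from some pair with $\sigma<\tau$.*

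**Proof.** *Symmetry.* Let $0\prec X\in\mathcal B$ and $S=X^*$. Then $P$ and the solution of (1) lie in $\mathcal B$, and $P^*=P^{-1}$. Applying the involution to (1) shows that $(\Delta S^*,\Delta X^*)$ is also a solution, so $\Delta S=\Delta X^*$. Hence the iteration preserves such pairs, and we consider only these. For them, $G=JFJ^T$, the parameter $\zeta$ ranges over a linear subspace, and the primal ratio test alone determines $\alpha_{\max}$.

*The limiting cycle.* At $(\eta,\zeta,F)=(0,0,W_k)$, Lemma 9 gives $P=W_k\oplus E$. Blockwise multiplication and (14) show that $Y_k+PY_k^*P=P-\bar X$. Thus $\Delta X=Y_k$, and

$$F^\beta=W_k+\frac\beta{\beta_0}(\ell W_{k+1}-W_k).$$

The eigenvalues of $W_k^{-1}F^\beta$ are $1-\gamma\beta/\beta_0$ and $1+(\gamma+\beta_0)\beta/\beta_0$. So the first positive zero of $\det F^\beta$ is $\beta_0/\gamma$. It is simple, and hence analytic in $(\eta,\zeta,F)$ nearby. For small $\eta>0$ this zero equals $\alpha_{\max}/\eta$.

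Let $\beta$ be $\gamma$ times this zero. One step of $(R_\gamma)$ is then represented by the analytic map

$$(\eta,\zeta,F)\mapsto\big(\ell\eta,\ \zeta+O(\eta),\ F^\beta/\ell\big),$$

which sends $(0,0,W_k)$ to $(0,0,W_{k+1})$. Since $W_q=W_0$, a sequence of $q$ steps has the form

$$(\eta,z)\mapsto(\ell^q\eta,\ \Phi(\eta,z)),\qquad z=(\zeta,F-W_0),$$

with $\Phi$ analytic near the origin and $\Phi(0,0)=0$.

*An orbit with $\eta>0$.* We use Irwin's sequence space method [6]. Let $Q=\partial_z\Phi(0,0)$, and choose $a\in(\ell^q,1)$ different from the moduli of the eigenvalues of $Q$. On the Banach space of sequences $(z_j)_{j\ge0}$ with norm $\sup_ja^{-j}\|z_j\|$, consider the equations

$$z_{j+1}-\Phi(\ell^{qj}\eta_0,z_j)=0,\qquad j\ge0.\tag{15}$$

The left side is a continuously differentiable function of $\eta_0$ and $(z_j)$, with values in the same space. It vanishes at the origin, where its derivative in $(z_j)$ is $(z_j)\mapsto(z_{j+1}-Qz_j)$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $Q$ for moduli below and above $a$. This derivative has the bounded right inverse

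$$(e_j)\mapsto z_j=\sum_{i<j}Q^{j-1-i}\Pi_-e_i-\sum_{i\ge j}Q^{j-1-i}\Pi_+e_i,$$

where negative powers are taken on the range of $\Pi_+$.

By the implicit function theorem, (15) has a solution of norm $O(\eta_0)$ for every small $\eta_0>0$. It describes positive definite iterates of $(R_\gamma)$ that converge to $(\bar X,\bar X)$.

*The proximity.* As $\eta_0\to0$, the initial value of $\sigma^2$ tends to $2+8u^2$. Let $\beta_0\to\gamma^2/(1-\gamma)$ with $q$ fixed. Then $\ell\to1$, $\omega$ tends to a limit $\omega_q$, and (13) gives

$$u^2\to\frac{1-\gamma}{\gamma^2}\coth^2\frac{\omega_q}2.$$

As $q\to\infty$, also $\omega_q\to\infty$. So $\sigma^2$ can be made arbitrarily close to

$$2+\frac{8(1-\gamma)}{\gamma^2}=2\Big(\frac{2-\gamma}\gamma\Big)^2.\qquad\square$$

In both examples all step sizes are small, so the bound $\alpha\le1$ is inactive and Darvay's direction generates the same iterates. In Example 2 the primal and dual ratio tests agree, so separate primal and dual step sizes do not prevent the failure.

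We can now state the main result.

**Theorem 13.** *For the direction (1), the following hold.*

*(i) The radius of $(S_\kappa)$ is infinite for $0<\kappa<2$ and equals $\sqrt2$ for $2<\kappa\le\infty$. In particular, exact line search has radius $\sqrt2$.*

*(ii) For every $\gamma\in(0,1)$, the radius $r_\gamma$ of $(R_\gamma)$ satisfies*

$$\frac{2-\gamma}\gamma\le r_\gamma\le\sqrt2\,\frac{2-\gamma}\gamma.$$

*Moreover, $r_\gamma\to1$ as $\gamma\to1$.*

**Proof.** While $\sigma^2\le\kappa$, the rule $(S_\kappa)$ coincides with exact line search, and $\sigma$ never increases. So (i) follows from Theorems 7 and 11(i). Part (ii) follows from Theorems 7, 11(ii) and 12. □

## 5. Conclusion

For the kernel function $\frac12(t-1)^2$, the step size rule can replace the barrier within definite limits. Exact line search is reliable up to $\sigma=\sqrt2$ and no further. A fixed fraction to the boundary is reliable on $\{\sigma\le\tau\}$ if $\gamma\le2/(\tau+1)$, and only if $\gamma\le2\sqrt2/(\tau+\sqrt2)$. Limiting the rise in slope to a constant below $2$ gives convergence from every strictly feasible pair.

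The exact value of $r_\gamma$ and the borderline case $\kappa=2$ are not settled here. Our counterexamples start close to the boundary, and we do not claim that these starting pairs are reached from the central path.
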